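\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{A Short Proof That EM Learns Overspecified Gaussian Mixtures Exponentially Fast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Overspecified Gaussian Mixtures}
\institute{}
\maketitle

\begin{abstract}
Assylbekov, Legg and Pak fitted a mixture with simplex-structured means and
non-degenerate weights to a single Gaussian. They proved that population EM,
started near the optimum, converges exponentially fast in Kullback--Leibler
(KL) divergence. We derive their theorem from one integration by parts and
the convexity of the log-sum-exp function, used once in the parameter and once
in the observation. The proof needs no Hessian of the likelihood and no choice
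of a neighborhood. As a result, it applies to every initialization, gives an
explicit rate, and allows the means to be tied by arbitrary orthogonal matrices
whose weighted average is invertible. We also show that the accompanying
finite-sample theorem needs a correction, and we prove a corrected version for
every initialization.
\end{abstract}

\section{Introduction and Main Results}\label{sec:intro}

Fix positive weights $\pi_1,\dots,\pi_k$ with sum one and orthogonal matrices
$R_1,\dots,R_k\in\R^{d\times d}$. We use the Expectation-Maximization (EM)
algorithm \cite{DLR} to fit the mixture
\begin{equation}\label{eq:gmm}
\mathcal G(\theta):=\sum_{j=1}^k\pi_j\,\N(R_j\theta,I),\qquad\theta\in\R^d,
\end{equation}
to data from $\N(0,I)$. One component would suffice, so for $k\ge2$ the model
is \emph{overspecified}. The error of a fit is measured by
\[
K(\theta):=D_{\mathrm{KL}}[\N(0,I)\parallel\mathcal G(\theta)].
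\]

The speed of EM in this problem depends on the weights. For two components with
means $\pm\theta$, Dwivedi et al.\ \cite{Dwivedi} found geometric convergence
when the weights differ and only polynomial convergence when they are equal.
Assylbekov, Legg and Pak \cite{ALP} studied the following setting.
\begin{itemize}
\item[(S)] $R_j=R^{j-1}$ for an orthogonal matrix $R$ such that, for every
$\theta\ne0$, the means are the vertices of a regular $(k-1)$-simplex centered
at the origin. Moreover,
$\widehat\pi(\ell):=\sum_{j=1}^k\pi_je^{2\pi i\ell(j-1)/k}\ne0$ for
$\ell=0,\dots,k-1$.
\end{itemize}
Their main theorem \cite[Theorem~1]{ALP} states that under (S) there are
$\gamma>0$ and $\kappa\in(0,1)$ such that the population EM
iterates\footnote{In population EM, sample averages are replaced by
expectations under $\N(0,I)$.} satisfy $K(\theta_t)\le\kappa^tK(\theta_0)$
whenever $\|\theta_0\|\le\gamma$. The proof computes the Jacobian of the EM
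operator at the origin, obtains strong convexity and smoothness on a small ball
by continuity, and deduces a local Polyak--\L{}ojasiewicz (PL) inequality. This
raises a question:
\begin{center}
\emph{Can exponential convergence be proved directly, with no local analysis?}
\end{center}
It can, and the direct argument proves more. Throughout, let
\[
A:=\sum_{j=1}^k\pi_jR_j,\qquad
\lambda:=\lambda_{\min}(A^\top A)\in[0,1],\qquad
\alpha:=\frac{\lambda}{2k}.
\]

\begin{theorem}\label{thm:pop}
Suppose that $A$ is invertible, as is the case under \textup{(S)}. Then for
every $\theta_0\in\R^d$ and every $t\ge0$, the population EM iterates satisfy
\[
K(\theta_t)\le\kappa^tK(\theta_0),\qquad\kappa:=1-\alpha^2\in(0,1).
\]
\end{theorem}

Thus the theorem of \cite{ALP} holds with $\gamma=\infty$. The idea is as
follows. Integration by parts shows that the progress of an EM step toward the
origin is governed by the size of the posterior mean of the component center.
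This posterior mean is a monotone function of the observation, and it equals
$A\theta$ when the observation is zero. It therefore cannot be small on most of
the half-space into which $A\theta$ points, so every step has length at least
$\alpha\|\theta\|$.

The same estimates control EM on an i.i.d.\ sample $Z_1,\dots,Z_n$ from
$\N(0,I)$.

\begin{theorem}\label{thm:sample}
Suppose that $A$ is invertible. There is a constant $c_1$, depending only on
the model \eqref{eq:gmm}, such that for all $n\ge1$ and $\delta\in(0,1/2]$ the
following holds with probability at least $1-\delta$. From every
initialization, the sample EM iterates satisfy
\[
K(\hat\theta_T)\le c_1\frac{\log(1/\delta)}{n}
\qquad\text{for all }\;
T\ge\max\Bigl\{1,\ \frac{2}{\alpha^2}\log\frac{n}{\log(1/\delta)}\Bigr\}.
\]
\end{theorem}

In \cite[Theorem~2]{ALP} this bound is stated for small $\theta_0$, with an
extra factor $\|\theta_0\|^2$ on the right. That factor cannot be kept, as we
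show in Remark~\ref{rem:factor}.

In summary, this paper contributes:
\begin{itemize}
\item a proof of exponential convergence from two elementary lemmas
(Lemmas~\ref{lem:major} and~\ref{lem:step}), both valid on all of $\R^d$;
\item a rate that is explicit and independent of the initialization;
\item a corrected finite-sample guarantee, proved without symmetrization or
Rademacher complexity bounds.
\end{itemize}

\paragraph{Notation.}
We write $Z$ for a $\N(0,I)$ vector and $\phi$ for its density. The norm
$\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and
$x_+:=\max\{x,0\}$. The constants $c,c',C$ are positive and depend only on the
model, that is, on $d$, the $\pi_j$ and the $R_j$.

\subsection*{Related Work}

The closest argument to ours is that of Xu, Fazel and Du \cite{XFD}, who proved
global convergence of gradient EM at rate $O(1/\sqrt t)$ for $k$ free means.
Inspired by Chen et al.\ \cite{Chen}, they used Stein's identity \cite{Stein}
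to write the radial derivative of the loss as the second moment of the
posterior mean. Our identity \eqref{eq:stein} is theirs, specialized to
\eqref{eq:gmm}. So is the plan of combining it with the bound
$K(\theta)\le\|\theta\|^2/2$. They estimate the second moment by integrating
the Jacobian of the posterior mean along lines through the origin, which gives
a quartic lower bound whose constant decays exponentially as the means grow.
Our new step is \eqref{eq:half}. It uses only monotonicity and the value at the
origin, and it gives a quadratic lower bound with a fixed constant.

For means $\pm\theta$, Dwivedi et al.\ \cite[Theorem~1]{Dwivedi} proved that
the EM operator shrinks every $\theta$ by the factor $1-(\pi_1-\pi_2)^2/2$.
Our half-space estimate is a multivariate counterpart of their bound, and
\eqref{eq:half} gives the same constant in their model. Bolatov et al.\
\cite{Bolatov} treat two unbalanced components with a learned variance through
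a local PL inequality. Lemma~\ref{lem:major} is the classical EM inequality
\cite{DLR} written out for our model; see Kunstner et al.\ \cite{KKS} for
general exponential families. Obtaining a linear rate from a descent inequality
and a gradient lower bound goes back to Polyak \cite{Polyak}, and viewing
sample EM as a perturbation of population EM follows Balakrishnan et al.\
\cite{BWY}.

Other recent work concerns free means. It includes global convergence of
gradient EM for separated mixtures \cite{Zhou}, local acceleration by Polyak
steps \cite{Wang}, and global convergence of univariate EM with free weights
\cite{BB}.

\section{The Simplex Configuration}\label{sec:simplex}

Assumption (S) enters only through the following fact
(cf.\ \cite[Lemma~3]{ALP}).

\begin{proposition}\label{prop:A}
Under \textup{(S)}, the matrix $A$ is invertible.
\end{proposition}

\begin{proof}
The means sum to zero for every $\theta$, so $\sum_jR^{j-1}=0$. Multiplying by
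$R-I$ gives $R^k=I$. Hence the eigenvalues of $R$ are $k$-th roots of unity,
and those of $A=\sum_j\pi_jR^{j-1}$ are among the nonzero numbers
$\widehat\pi(\ell)$. \qed
\end{proof}

\begin{remark}
The weaker hypothesis of Theorem~\ref{thm:pop} is useful because (S), read
literally, forces $k\le3$. Indeed, for $k\ge3$ it gives
$R+R^{-1}=R^2+R^{-2}=-\frac{2}{k-1}I$, and then
$(R+R^{-1})^2=R^2+R^{-2}+2I$ yields $k=3$. For arbitrary $k$, one can take $R$
to be the cyclic shift on $\{x\in\R^k:\sum_jx_j=0\}$, some of whose orbits are
regular simplices. Since $R^k=I$, Theorem~\ref{thm:pop} applies to this model
whenever $\widehat\pi$ has no zeros.
\end{remark}

\section{Population-Level Analysis}\label{sec:pop}

The whole analysis is expressed through the function
\[
g(z,\theta):=\log\sum_{j=1}^k\pi_j\exp(z^\top R_j\theta).
\]
As a log-sum-exp of affine functions, $g$ is convex in $\theta$ for fixed $z$
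and convex in $z$ for fixed $\theta$. Since $\|R_j\theta\|=\|\theta\|$, the
density of $\mathcal G(\theta)$ is $\phi(z)\exp(g(z,\theta)-\|\theta\|^2/2)$,
and so
\begin{equation}\label{eq:K}
K(\theta)=\tfrac12\|\theta\|^2-\E\,g(Z,\theta).
\end{equation}
From the current point $\theta$, population EM performs two steps.
\begin{itemize}
\item \emph{Expectation step}: form the posterior probabilities
$w_j(z;\theta):=\pi_je^{z^\top R_j\theta-g(z,\theta)}$ and the function
$Q(\theta',\theta):=\E\sum_jw_j(Z;\theta)\log\bigl(\pi_j\phi(Z-R_j\theta')\bigr)$.
\item \emph{Maximization step}: move to the maximizer of $Q(\cdot,\theta)$.
\end{itemize}
Up to a term free of $\theta'$, we have
$Q(\theta',\theta)=M(\theta)^\top\theta'-\frac12\|\theta'\|^2$, where
\begin{equation}\label{eq:M}
M(\theta):=\E\sum_{j=1}^kw_j(Z;\theta)R_j^\top Z=\E\,\nabla_\theta g(Z,\theta).
\end{equation}
The update is therefore $\theta_{t+1}=M(\theta_t)$. Convexity of $g$ in
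$\theta$ shows that a long step decreases $K$ substantially.

\begin{lemma}\label{lem:major}
For all $\theta,\theta'\in\R^d$,
\begin{equation}\label{eq:major}
K(\theta')\le K(\theta)-\tfrac12\|\theta-M(\theta)\|^2
+\tfrac12\|\theta'-M(\theta)\|^2.
\end{equation}
In particular, $K(\theta')\le\frac12\|\theta'\|^2$.
\end{lemma}

\begin{proof}
Take expectations in
$g(Z,\theta')\ge g(Z,\theta)+(\theta'-\theta)^\top\nabla_\theta g(Z,\theta)$.
By \eqref{eq:K} and \eqref{eq:M},
\[
K(\theta')-K(\theta)\le\tfrac12\|\theta'\|^2-\tfrac12\|\theta\|^2
-(\theta'-\theta)^\top M(\theta),
\]
which is \eqref{eq:major}. For the last claim, set $\theta=0$ and note that
$K(0)=0$ and $M(0)=A^\top\E Z=0$. \qed
\end{proof}

Convexity of $g$ in $z$ shows that the step is always long. We prove this in
Section~\ref{sec:step}.

\begin{lemma}[Step-Length Inequality]\label{lem:step}
For all $\theta\in\R^d$, we have $\|\theta-M(\theta)\|\ge\alpha\|\theta\|$.
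\end{lemma}

\begin{proof}[of Theorem~\ref{thm:pop}]
Since $A$ is invertible, $0<\alpha\le1/2$. Apply \eqref{eq:major} with
$\theta'=M(\theta)$, then Lemma~\ref{lem:step}, and then
$\frac12\|\theta\|^2\ge K(\theta)$:
\[
K(M(\theta))\le K(\theta)-\tfrac12\|\theta-M(\theta)\|^2
\le K(\theta)-\tfrac12\alpha^2\|\theta\|^2
\le(1-\alpha^2)K(\theta).
\]
This holds for every $\theta$, so the theorem follows by induction on $t$. \qed
\end{proof}

\section{Finite-Sample Analysis}\label{sec:sample}

Sample EM iterates $\hat\theta_{t+1}=M_n(\hat\theta_t)$ from
$\hat\theta_0=\theta_0$, where
$M_n(\theta):=\frac1n\sum_i\nabla_\theta g(Z_i,\theta)$. Put
$\bar Z:=\frac1n\sum_iZ_i$ and $S_n:=\frac1n\sum_i\|Z_i\|^2$. Because
$\|\nabla_\theta g(z,\theta)\|\le\|z\|$, every initialization leads to
\begin{equation}\label{eq:ball}
\|\hat\theta_t\|^2\le S_n\qquad\text{for all }t\ge1.
\end{equation}
We need only the following coarse comparison of $M_n$ with $M$, which is proved
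in Appendix~\ref{app:perturb}.

\begin{lemma}\label{lem:perturb}
Let $A$ be invertible. With probability at least $1-Ce^{-cn}$, we have
$S_n\le2d$ and
\[
\|M_n(\theta)-M(\theta)\|\le\|\bar Z\|+\tfrac{\alpha}{2}\|\theta\|
\qquad\text{whenever }\|\theta\|^2\le2d.
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:sample}]
Let $x:=\log(1/\delta)\ge\log2$. We use the tail bound
$\Pr[\chi^2_p>2p+3y]\le e^{-y}$, which follows from Markov's inequality and
$\E e^{\chi_p^2/3}=3^{p/2}\le e^{2p/3}$.

Suppose first that $Ce^{-cn}\le\delta/2$. On the event of
Lemma~\ref{lem:perturb}, the bound \eqref{eq:ball} and
Lemmas~\ref{lem:major} and~\ref{lem:step} give, for $t\ge1$,
\begin{align*}
K(\hat\theta_{t+1})
&\le K(\hat\theta_t)-\tfrac{\alpha^2}{2}\|\hat\theta_t\|^2
+\|\bar Z\|^2+\tfrac{\alpha^2}{4}\|\hat\theta_t\|^2\\
&\le\bigl(1-\tfrac{\alpha^2}{2}\bigr)K(\hat\theta_t)+\|\bar Z\|^2 .
\end{align*}
Since $K(\hat\theta_1)\le d$, it follows that
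$K(\hat\theta_T)\le2d\,e^{-\alpha^2T/2}+2\|\bar Z\|^2/\alpha^2$. For the stated
$T$, the first term is at most $2dx/n$. Also $n\|\bar Z\|^2\sim\chi^2_d$, so
$n\|\bar Z\|^2\le2d+3\log(2/\delta)\le(3d+6)x$ with probability at least
$1-\delta/2$. A union bound finishes this case.

Otherwise $n<(x+\log(2C))/c\le c'x$. As $nS_n\sim\chi^2_{nd}$, with probability
at least $1-\delta$ every $T\ge1$ satisfies
$K(\hat\theta_T)\le S_n/2\le d+3x/(2n)\le(c'd+3/2)\,x/n$. \qed
\end{proof}

\begin{remark}\label{rem:factor}
With an extra factor $\|\theta_0\|^2$, Theorem~\ref{thm:sample} would force
$K(\hat\theta_T)=0$ when $\theta_0=0$. In that case, however,
$\hat\theta_1=A^\top\bar Z\ne0$ almost surely. Define $K_n$ by \eqref{eq:K}
with the sample average in place of $\E$. The proof of \eqref{eq:major} applies
to $(K_n,M_n)$ and gives
$K_n(\hat\theta_T)\le-\frac12\|\hat\theta_1\|^2<0=K_n(0)$ for all $T\ge1$.
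Hence $\hat\theta_T\ne0$. The display in the proof of Theorem~\ref{thm:pop},
together with $K\ge0$, then shows that
$K(\hat\theta_T)\ge\frac12\alpha^2\|\hat\theta_T\|^2>0$ almost surely.
Excluding $\theta_0=0$ does not help: $K(\hat\theta_T)$ is continuous in
$\theta_0$, so for fixed $n$ and $T$ the ratio
$K(\hat\theta_T)/\|\theta_0\|^2$ tends to infinity almost surely as
$\theta_0\to0$.
\end{remark}

\section{Proof of the Step-Length Inequality}\label{sec:step}

\begin{proof}[of Lemma~\ref{lem:step}]
We may assume $\theta\ne0$. Write $\mu_j:=R_j\theta$ and consider the posterior
mean
\[
m(z):=\nabla_zg(z,\theta)=\sum_{j=1}^kw_j(z;\theta)\mu_j,
\qquad\text{so that}\quad m(0)=A\theta.
\]
From $\nabla_zw_j=w_j(\mu_j-m)$ and $\|\mu_j\|=\|\theta\|$ we get
$\operatorname{div}m=\|\theta\|^2-\|m\|^2$. The map $m$ and its first
derivatives are bounded, so Gaussian integration by parts gives
$\E\,Z^\top m(Z)=\E\operatorname{div}m(Z)$. The left side equals
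$\theta^\top M(\theta)$ by \eqref{eq:M}. Therefore
\begin{equation}\label{eq:stein}
\theta^\top(\theta-M(\theta))=\E\|m(Z)\|^2.
\end{equation}

Let $V$ be the span of the $\mu_j$, let $r\le k$ be its dimension, and let $P$
be the orthogonal projection onto $V$. The vector $U:=PZ/\|PZ\|$ is uniform on
the unit sphere of $V$. Convexity of $g$ in $z$ gives
$Z^\top(m(Z)-m(0))\ge0$. Since $m$ takes values in $V$, we may replace $Z^\top$
by $U^\top$ here, and so $\|m(Z)\|\ge U^\top m(Z)\ge U^\top A\theta$. By the
symmetry of $U$ and $\E\,UU^\top=P/r$,
\begin{equation}\label{eq:half}
\E\|m(Z)\|^2\ge\E\,(U^\top A\theta)_+^2=\frac{\|A\theta\|^2}{2r}.
\end{equation}
The right side is at least $\alpha\|\theta\|^2$. Now \eqref{eq:stein} and the
Cauchy--Schwarz inequality give
$\|\theta\|\,\|\theta-M(\theta)\|\ge\alpha\|\theta\|^2$. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:pop}.

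\begin{remark}
The theorem in \cite{ALP} leaves $\kappa$ unspecified, but its proof gives
$1-\lambda/4$ near the origin. A better local constant can be read off from
\eqref{eq:stein}. The function $K$ is $C^2$ with
$\nabla K(\theta)=\theta-M(\theta)$, and $w_j\to\pi_j$ boundedly as
$\theta\to0$. So \eqref{eq:stein} says that
$\theta^\top\nabla K(\theta)=\|A\theta\|^2+o(\|\theta\|^2)$, whence
$\nabla^2K(0)=A^\top A$ and
\[
K(\theta)=\tfrac12\|A\theta\|^2+o(\|\theta\|^2),\qquad
M(\theta)=(I-A^\top A)\theta+o(\|\theta\|).
\]
We have $A(I-A^\top A)=(I-AA^\top)A$, and both matrices in parentheses have
norm $1-\lambda$. Hence small balls around the origin are invariant under $M$,
and every $\kappa>(1-\lambda)^2$, including $1-\lambda/4$, is valid on a
sufficiently small one.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ALP}
Assylbekov, Z., Legg, A., Pak, A.: Learning overspecified Gaussian mixtures
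exponentially fast with the EM algorithm. In: ECML PKDD, pp.\ 327--343 (2025).
Statement numbers refer to arXiv:2506.11850

\bibitem{BWY}
Balakrishnan, S., Wainwright, M.J., Yu, B.: Statistical guarantees for the EM
algorithm: From population to sample-based analysis. Ann.\ Statist.\
\textbf{45}(1), 77--120 (2017)

\bibitem{BB}
Balanov, A., Bendory, T.: Global convergence of EM for univariate Gaussian
mixtures with free weights. arXiv:2612.34252 (2026)

\bibitem{Bolatov}
Bolatov, A., Legg, A., Melnykov, I., Nurlanuly, A., Tezekbayev, M.,
Assylbekov, Z.: Overspecified mixture discriminant analysis: Exponential
convergence, statistical guarantees, and remote sensing applications.
arXiv:2510.27056 (2025)

\bibitem{Chen}
Chen, Y., Song, D., Xi, X., Zhang, Y.: Local minima structures in Gaussian
mixture models. IEEE Trans.\ Inf.\ Theory \textbf{70}(6) (2024)

\bibitem{DLR}
Dempster, A.P., Laird, N.M., Rubin, D.B.: Maximum likelihood from incomplete
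data via the EM algorithm. J.\ Roy.\ Statist.\ Soc.\ B \textbf{39}(1), 1--38
(1977)

\bibitem{Dwivedi}
Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M.J., Jordan, M.I., Yu, B.:
Singularity, misspecification and the convergence rate of EM. Ann.\ Statist.\
\textbf{48}(6), 3161--3182 (2020)

\bibitem{KKS}
Kunstner, F., Kumar, R., Schmidt, M.: Homeomorphic-invariance of EM:
Non-asymptotic convergence in KL divergence for exponential families via mirror
descent. In: AISTATS (2021). arXiv:2011.01170

\bibitem{Polyak}
Polyak, B.T.: Gradient methods for the minimisation of functionals. USSR
Comput.\ Math.\ Math.\ Phys.\ \textbf{3}(4), 864--878 (1963)

\bibitem{Stein}
Stein, C.M.: Estimation of the mean of a multivariate normal distribution.
Ann.\ Statist.\ \textbf{9}(6), 1135--1151 (1981)

\bibitem{Wang}
Wang, J., Charisopoulos, V., Fazel, M.: Local linear convergence of gradient
methods for overparameterized Gaussian mixtures. arXiv:2605.30936 (2026)

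\bibitem{XFD}
Xu, W., Fazel, M., Du, S.S.: Toward global convergence of gradient EM for
over-parameterized Gaussian mixture models. In: NeurIPS (2024).
arXiv:2407.00490

\bibitem{Zhou}
Zhou, M., Xu, W., Fazel, M., Du, S.S.: Global convergence of gradient EM for
over-parameterized Gaussian mixtures. arXiv:2506.06584 (2025)

\end{thebibliography}

\appendix

\section{Perturbation Bound}\label{app:perturb}

The following argument is the usual proof of a uniform law of large numbers on
a compact set. It is needed only for Theorem~\ref{thm:sample}.

\begin{proof}[of Lemma~\ref{lem:perturb}]
Let $B:=\{\theta:\|\theta\|^2\le2d\}$. The matrix
$H(z,\theta):=\nabla^2_\theta g(z,\theta)$ is the covariance of the vectors
$R_j^\top z$ under the weights $w_j(z;\theta)$. It is continuous and satisfies
$\|H(z,\theta)\|\le\|z\|^2$. Hence the Jacobian of $M_n-M$ is
\[
D(\theta):=\frac1n\sum_{i=1}^nH(Z_i,\theta)-\E H(Z,\theta).
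\]
Let $\omega_s(z)$ be the maximum of $\|H(z,\theta)-H(z,\theta')\|$ over
$\theta,\theta'\in B$ with $\|\theta-\theta'\|\le s$. Then
$\omega_s(z)\le2\|z\|^2$, and $\omega_s(z)\to0$ as $s\to0$. By dominated
convergence we can fix $s>0$ with $\E\,\omega_s(Z)\le\alpha/8$. For a finite
$s$-net $F\subset B$,
\begin{equation}\label{eq:net}
\sup_{\theta\in B}\|D(\theta)\|\le\max_{\theta\in F}\|D(\theta)\|
+\frac1n\sum_{i=1}^n\omega_s(Z_i)+\E\,\omega_s(Z).
\end{equation}

Consider the finitely many random variables $\|Z\|^2$, $\omega_s(Z)$, and the
entries of $H(Z,\theta)$ for $\theta\in F$. Each is at most $2\|Z\|^2$ in
absolute value, so its moment generating function is finite near zero. By
Chernoff's bound, with probability at least $1-Ce^{-cn}$ all their sample means
lie within $\alpha/(8d)$ of their expectations. On this event $S_n\le2d$, and
the right side of \eqref{eq:net} is at most
$\alpha/8+\alpha/4+\alpha/8=\alpha/2$. Thus $M_n-M$ is $(\alpha/2)$-Lipschitz
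on $B$. Its value at the origin is $A^\top\bar Z$, which has norm at most
$\|\bar Z\|$, and the lemma follows. \qed
\end{proof}

\end{document}
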